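# Graphical Models of ARMA Processes on Recurrent Graphs of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Avventi, Lindquist and Wahlberg proved that, on a finite graph, a positive scalar moving-average part and feasible covariance lags along the edges determine a unique ARMA graphical model. We extend this theorem to infinite graphs without assuming spatial homogeneity. The data have bounded variances and uniformly positive definite completions on finite subgraphs. The autoregressive part is required to be bounded, but not boundedly invertible, and singular spectrum is allowed. On every graph of subexponential growth a matching model exists. If the graph is also recurrent, as the planar grid is, then the autoregressive part and the spectral density are unique and are limits of the finite solutions. On the lattice $\mathbb Z^D$ this uniqueness holds for all such data if and only if $D\le2$. For graphs of at most quadratic growth we also obtain a locality estimate that is independent of the number of nodes. This estimate fails in dimension three.**

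## I. Introduction

Let $\{x(t)\}_{t\in\mathbb Z}$ be a centered stationary Gaussian process whose components are indexed by the nodes of a graph $G=(V,E)$. It is a graphical model if any two components not joined by an edge are conditionally independent given the others. For finite $V$ and a positive definite spectral density $\Phi$, this means that $\Phi^{-1}$ vanishes off $E$ [3]. Avventi, Lindquist and Wahlberg [1], [2] studied autoregressive moving-average (ARMA) densities

$$\Phi=\psi Q^{-1},\tag{I.1}$$

where $\psi>0$ is a scalar pseudo-polynomial, $Q$ is a matrix pseudo-polynomial vanishing off $E$, and both have degree at most $n$. Their main result [1, Theorem 7] says that $\psi$ and any feasible values of the lags

$$[R_j]_{k\ell}=\mathbb E\{x_k(t+j)x_\ell(t)\},\qquad (k,\ell)\in E,\quad |j|\le n,\tag{I.2}$$

determine exactly one such density.

Later work has addressed the choice of the moving-average part and of the graph [4], [5], [6], with $V$ finite. Infinite networks have been treated under structural assumptions. For translation-invariant data on a lattice, the problem reduces to a finite-dimensional convex one. It was studied by Künsch [7] and by Lang and McClellan [8], and solved for general numerators by Ringh, Karlsson and Lindquist [9]. In that setting the denominator is unique in every dimension, although a singular measure may have to be added to the density. Without invariance, Waghmare and Panaretos [10] construct canonical completions of covariance kernels on domains with a junction-tree structure, which a grid does not have.

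In this paper $V$ is finite or countable, and the lags (I.2) may vary freely from edge to edge. We replace (I.1) by the equation

$$Q\,d\mu=\psi I\,d\lambda,\qquad d\lambda:=\frac{d\theta}{2\pi},\tag{I.3}$$

for the spectral measure $\mu$, and we allow $\psi$ to have zeros. Two difficulties arise. The convex functional of [1] becomes a divergent sum, and there is no symmetry with which to normalize it. Moreover, already on the planar grid, $Q$ need not be boundedly invertible. Hence locality estimates that depend on a condition number, such as those in [11], do not apply.

We consider bounded $Q$, and data with bounded variances and uniformly positive definite finite completions. We prove that a solution exists whenever $G$ has subexponential growth. If in addition $G$ is recurrent, then $Q$ and the spectral density are unique. On $\mathbb Z^D$ with $D\ge3$, uniqueness fails, in contrast with the translation-invariant theory. The result contains [1, Theorem 7]. It does not contain [9], where the numerator may also depend on the spatial frequencies.

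Uniqueness is proved by rotating two models into each other through a slowly varying angle. The use of slow rotations with small entropy cost comes from proofs of the Mermin–Wagner theorem by Pfister and Fröhlich [12], [13]. There the rotation is a symmetry of one interaction. Here it mixes two different interactions, and its cost is small because their covariances agree on the edges. We also use the standard localization formula for Schrödinger operators [14]. Equation (I.3) is a spectral form of the equation for Gaussian Gibbs states [15, Chapter 13].

Section II sets up the problem and recalls the finite theorem. Section III contains the main results. Section IV applies them to local identification and gives the counterexamples.

## II. Preliminaries

Fix $n\ge1$, and write $\mathbb T$ for the circle of frequencies $\theta$. Throughout, $\psi\ge0$ is a scalar pseudo-polynomial with real coefficients, of degree at most $n$, normalized by $\int\psi\,d\lambda=1$. By compactness there is $\omega_n>0$, depending only on $n$, such that

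$$\int\psi\,\Big|\sum_{|j|\le n}h_je^{-ij\theta}\Big|^2d\lambda\ \ge\ \omega_n\sum_{|j|\le n}|h_j|^2\tag{II.1}$$

for all such $\psi$ and all complex $h_j$.

### *Growth and recurrence*

The set $E\subset V\times V$ is symmetric and contains the diagonal. Let $B(o,r)$ be the closed ball in the graph distance, and put $v(r):=\sup_o|B(o,r)|$. We always assume $v(1)<\infty$. The graph has *subexponential growth* if $r^{-1}\log v(r)\to0$. For finitely supported $f:V\to\mathbb R$ put

$$\mathcal E(f):=\frac12\sum_{(k,\ell)\in E}(f_k-f_\ell)^2.$$

For finite sets $K\subset S\subset V$, let $\operatorname{cap}(K,S)$ be the minimum of $\mathcal E(f)$ over all $f:V\to[0,1]$ that equal $1$ on $K$ and $0$ off $S$. We call $G$ *recurrent* if $\inf_S\operatorname{cap}(K,S)=0$ for every finite $K$. This is equivalent to recurrence of the simple random walk on each component [16]. Finite graphs, $\mathbb Z$ and $\mathbb Z^2$ are recurrent.

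If $(b_{k\ell})$ is a real symmetric array with finitely many nonzero entries in each row, and $f$ has finite support, then

$$\sum_{k,\ell}f_kf_\ell b_{k\ell}=\sum_kf_k^2\sum_\ell b_{k\ell}-\frac12\sum_{k,\ell}(f_k-f_\ell)^2b_{k\ell}.\tag{II.2}$$

This is the localization formula mentioned above.

### *The moment problem on a finite graph*

*Data* $R$ consist of real numbers $[R_j]_{k\ell}=[R_{-j}]_{\ell k}$ for $(k,\ell)\in E$ and $|j|\le n$. A *completion* on a finite set $S$ is a sequence of real $S\times S$ matrices $\bar R_j=\bar R_{-j}^{\mathsf T}$ that agrees with $R$ on $E\cap(S\times S)$. Its block Toeplitz matrix is $T(\bar R):=[\bar R_{j-i}]_{i,j=0}^n$.

For $\kappa\ge1$, let $\mathcal R_\kappa$ be the set of data such that

- $[R_0]_{kk}\le\kappa$ for all $k$, and
- every finite $S$ carries a completion with $T(\bar R)\ge I$.

Let $\mathcal R$ be the union of the sets $c\,\mathcal R_\kappa$ over $c>0$ and $\kappa\ge1$. For finite $V$ this is exactly the class of data in [1, Theorem 7].

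We consider matrix pseudo-polynomials

$$Q(\theta)=\sum_{|j|\le n}Q_je^{-ij\theta},\qquad Q_{-j}=Q_j^{\mathsf T}\ \text{real},$$

and call $Q$ *sparse* if $Q_{k\ell}\equiv0$ for $(k,\ell)\notin E$. Put

$$\langle Q,R\rangle_{k\ell}:=\sum_{|j|\le n}[Q_j]_{k\ell}[R_j]_{k\ell},\qquad \|Q_{k\ell}\|^2:=\sum_{|j|\le n}[Q_j]_{k\ell}^2,$$

and define $\|R_{k\ell}\|$ in the same way. A subscript $S$ denotes the principal submatrix on $S$.

*Proposition 1:* Let $P\ge0$ be a matrix pseudo-polynomial of degree at most $n$ on a finite set, and let $T(\bar R)\ge I$. Then $\sum_{k,\ell}\langle P,\bar R\rangle_{k\ell}\ge\operatorname{tr}P_0$.

*Proof:* By the matrix Fejér–Riesz theorem, $P=A^*A$ with $A=\sum_{j=0}^nA_je^{-ij\theta}$. With $\mathbf A=[A_0\ \cdots\ A_n]$, the sum equals $\operatorname{tr}(\mathbf AT(\bar R)\mathbf A^*)$, while $\operatorname{tr}P_0=\operatorname{tr}(\mathbf A\mathbf A^*)$. ■

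A *spectral measure* is an array $\mu=(\mu_{k\ell})$ of complex measures on $\mathbb T$, with real Fourier coefficients, whose finite sections $\mu_S$ are positive semidefinite. It *matches* $R$ if

$$\int e^{ij\theta}d\mu_{k\ell}=[R_j]_{k\ell},\qquad(k,\ell)\in E,\quad|j|\le n.$$

In that case $\langle Q,R\rangle_{k\ell}=\int Q_{k\ell}\,d\mu_{\ell k}$ on $E$.

*Theorem 2 ([1, Theorem 7]; see also [2]):* Let $V$ be finite, $\psi>0$ and $R\in\mathcal R$. There is exactly one sparse $Q$, positive definite on $\mathbb T$, such that $\psi Q^{-1}d\lambda$ matches $R$. The density $\psi Q^{-1}$ is the unique maximizer of $\int\psi\log\det\Phi\,d\lambda$ among matching densities. Moreover, $Q$ is the unique minimizer of

$$\sum_{(k,\ell)\in E}\langle Q,R\rangle_{k\ell}-\int\psi\log\det Q\,d\lambda$$

among sparse positive definite pseudo-polynomials.

### *Graphical models on countable graphs*

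A *model* is a pair $(Q,\mu)$, consisting of a sparse $Q$ and a spectral measure $\mu$, that satisfies (I.3) entrywise and has finite *bounds* $(M,\kappa)$:

$$\sup_\theta\|Q(\theta)\|_{\ell^2(V)\to\ell^2(V)}\le M,\qquad\sup_k\mu_{kk}(\mathbb T)\le\kappa.$$

Every entry $\mu_{k\ell}$ then has total variation at most $\kappa$. For $c>0$, the pair $(Q/c,c\mu)$ is again a model.

Write $d\mu=F\,d\lambda+d\nu$ with $\nu$ singular. Then (I.3) says that $QF=\psi I$ almost everywhere and $Q\,d\nu=0$.

*Lemma 3:* For a model and every finite $S$, we have $Q_S>0$ and $F_S\ge\psi Q_S^{-1}$ almost everywhere. Moreover, the entrywise limit

$$Q^{-1}:=\lim_{S\uparrow V}Q_S^{-1}\tag{II.3}$$

exists almost everywhere, and it satisfies $QQ^{-1}=I$ and $0\le\psi Q^{-1}\le F$.

*Proof:* Let $S'$ consist of $S$ and its neighbors, and let $\Pi$ be the restriction from $S'$ to $S$. Let $C$ be the $S\times S'$ block of $Q$. Since $CF_{S'}=\psi\Pi$,

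$$0\le\begin{bmatrix}\Pi\\C\end{bmatrix}F_{S'}\begin{bmatrix}\Pi\\C\end{bmatrix}^*=\begin{bmatrix}F_S&\psi I\\\psi I&\psi Q_S\end{bmatrix}.$$

Wherever $\psi>0$, this forces $Q_S>0$, and the Schur complement gives $F_S\ge\psi Q_S^{-1}$.

For $y$ supported in $S$, the number $y^*Q_S^{-1}y$ is the maximum of $2\operatorname{Re}y^*\xi-\xi^*Q\xi$ over $\xi$ supported in $S$. It therefore increases with $S$, and it is at most $y^*Fy/\psi$. Polarization gives the limit. The identity $QQ^{-1}=I$ follows because each row of $Q$ has finitely many nonzero entries. ■

By continuity, $Q(\theta)\ge0$ for all $\theta$. The same variational formula shows that (II.3) is the operator inverse whenever $Q(\theta)$ is boundedly invertible.

Let $x$ be the Gaussian process with spectral measure $\mu$. It satisfies the bilateral ARMA equation

$$\sum_{|j|\le n}Q_jx(t-j)=\varepsilon(t),\tag{II.4}$$

where $\varepsilon$ has the pseudo-polynomial spectral density $\psi Q$.

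*Proposition 4:* The data of every model belong to $\mathcal R$. If $\psi>0$ and $(k,\ell)\notin E$, then $x_k$ and $x_\ell$ are conditionally independent given the other components.

*Proof:* Lemma 3 gives $d\mu_S\ge M^{-1}\psi I\,d\lambda$. By (II.1), the lags of $\mu_S$ form a completion with $T(\bar R)\ge(\omega_n/M)I$. This proves the first claim.

Let $\psi>0$. Since $\int\psi/Q_{kk}\,d\lambda\le\kappa$, the pseudo-polynomial $Q_{kk}$ has no zeros on $\mathbb T$. In filter notation, (II.4) gives

$$x_k=Q_{kk}^{-1}\varepsilon_k-\sum_{i\ne k}Q_{kk}^{-1}Q_{ki}\,x_i.$$

By (I.3), the first term is orthogonal to every $x_i$ with $i\ne k$. Thus the projection of $x_k$ on the other components involves only the neighbors of $k$, which gives the second claim. ■

## III. Main results

We first bound the finite solutions independently of the number of nodes. Given $\kappa\ge1$, put

$$\eta:=\big((2n+1)v(1)\kappa\big)^{-1/2},\qquad M_\kappa:=2(2n+1)v(1)\sum_{r\ge0}v(r)e^{-\eta r}.$$

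The constant $M_\kappa$ is finite if $G$ has subexponential growth, and it does not depend on $\psi$.

*Lemma 5:* Let $R\in\mathcal R_\kappa$. Every model on a finite induced subgraph of $G$ that matches the restriction of $R$ has bounds $(M_\kappa,\kappa)$.

*Proof:* Put $q_k:=[Q_0]_{kk}$ and $a_{k\ell}:=\langle Q,R\rangle_{k\ell}$ on the edges, with $a_{k\ell}:=0$ elsewhere. The array $(a_{k\ell})$ is symmetric, and (I.3) gives $\sum_\ell a_{k\ell}=1$. Since $Q\ge0$,

$$|[Q_j]_{k\ell}|\le\sqrt{q_kq_\ell},\qquad|a_{k\ell}|\le(2n+1)\kappa\sqrt{q_kq_\ell}.$$

Fix a node $o$ and put $f_k:=e^{-\eta\operatorname{dist}(o,k)/2}$. On each edge,

$$(f_k-f_\ell)^2\le4\sinh^2(\eta/4)f_kf_\ell\le\eta^2f_kf_\ell.$$

Apply Proposition 1 to $P_{k\ell}=f_kf_\ell Q_{k\ell}$, and then use (II.2). This yields

$$\sum_kf_k^2q_k\le\sum_{k,\ell}f_kf_\ell a_{k\ell}\le\sum_kf_k^2+\frac{\eta^2}2(2n+1)\kappa\,v(1)\sum_kf_k^2q_k.$$

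The coefficient of the last sum is $1/2$. Hence $q_o\le2\sum_kf_k^2\le2\sum_rv(r)e^{-\eta r}$. Finally, $\|Q(\theta)\|\le(2n+1)v(1)\max_kq_k$. ■

The next inequality is the main tool. It requires no lower bound on either $Q$ or $\tilde Q$, and no growth condition.

*Proposition 6:* Let $(Q,\mu)$ and $(\tilde Q,\tilde\mu)$ be models with the same $\psi$ and with bounds $(M,\kappa)$, matching $R$ and $\tilde R$ respectively. For every finitely supported $f:V\to[0,1]$,

$$\sum_{(k,\ell)\in E}f_kf_\ell\|Q_{k\ell}-\tilde Q_{k\ell}\|^2\le\frac{\pi^2M^3\kappa}{\omega_n}\,\mathcal E(f)+\frac{\pi^2M^4}{4\omega_n^2}\sum_{(k,\ell)\in E}f_kf_\ell\|R_{k\ell}-\tilde R_{k\ell}\|^2.\tag{III.1}$$

*Proof:* On $V\times\{1,2\}$ form $\mathbf Q:=Q\oplus\tilde Q$ and $\boldsymbol\mu:=\mu\oplus\tilde\mu$. They satisfy $\mathbf Q\,d\boldsymbol\mu=\psi I\,d\lambda$. Put $\phi_k:=\pi f_k/2$, $c_k:=\cos\phi_k$ and $s_k:=\sin\phi_k$. Let $U$ be block diagonal with blocks

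$$U_k:=\begin{bmatrix}c_k&-s_k\\s_k&c_k\end{bmatrix},$$

and put $\mathbf Q':=U^{\mathsf T}\mathbf QU$. Only finitely many entries of $\mathbf Q'-\mathbf Q$ are nonzero, so we may define

$$\mathcal I:=\int\operatorname{tr}\big\{(\mathbf Q'-\mathbf Q)\,d\boldsymbol\mu\big\}.$$

We bound $\mathcal I$ from above and from below. Write $\Delta:=Q-\tilde Q$ and

$$X:=\sum_{(k,\ell)\in E}s_ks_\ell\|\Delta_{k\ell}\|^2,\qquad Y:=\sum_{(k,\ell)\in E}s_ks_\ell\|R_{k\ell}-\tilde R_{k\ell}\|^2.$$

The diagonal entries of the $2\times2$ block $\mathbf Q'_{k\ell}$ are

$$\cos(\phi_k-\phi_\ell)Q_{k\ell}-s_ks_\ell\Delta_{k\ell}\quad\text{and}\quad\cos(\phi_k-\phi_\ell)\tilde Q_{k\ell}+s_ks_\ell\Delta_{k\ell}.$$

The blocks of $\boldsymbol\mu$ are diagonal, and therefore

$$\mathcal I=\sum_{(k,\ell)\in E}\Big[\big(\cos(\phi_k-\phi_\ell)-1\big)\big(\langle Q,R\rangle_{k\ell}+\langle\tilde Q,\tilde R\rangle_{k\ell}\big)+s_ks_\ell\langle\Delta,\tilde R-R\rangle_{k\ell}\Big].$$

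Both $\langle Q,R\rangle_{k\ell}$ and $\langle\tilde Q,\tilde R\rangle_{k\ell}$ are at most $M\kappa$ in modulus. Thus

$$\mathcal I\le\frac{\pi^2}2M\kappa\,\mathcal E(f)+\sqrt{XY}.\tag{III.2}$$

For the lower bound, let $S$ be any finite set containing the support of $f$. Then $W:=U-I$ is supported on $S$, and

$$\mathbf Q'-\mathbf Q=W^{\mathsf T}\mathbf QW+W^{\mathsf T}\mathbf Q+\mathbf QW.$$

By (I.3) and its adjoint, each of the last two terms contributes $\operatorname{tr}W$ to $\mathcal I$. The first term is positive semidefinite and supported on $S$, and Lemma 3 gives $d\boldsymbol\mu_S\ge\psi\mathbf Q_S^{-1}d\lambda$. Consequently

$$\mathcal I\ge\int\psi\Big[\operatorname{tr}\big(W^{\mathsf T}\mathbf Q_SW\mathbf Q_S^{-1}\big)+2\operatorname{tr}W\Big]d\lambda=\int\psi H\,d\lambda,\tag{III.3}$$

where $H:=\operatorname{tr}\{\mathbf Q_S^{-1}(\mathbf Q'_S-\mathbf Q_S)\}$. Since $U_S$ is orthogonal, $\det\mathbf Q'_S=\det\mathbf Q_S$. In terms of the eigenvalues $\rho_i>0$ of $\mathbf Q_S^{-1}\mathbf Q'_S$, we therefore have

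$$H=\sum_i(\rho_i-1-\log\rho_i).\tag{III.4}$$

This is the first-order Taylor remainder of $-\log\det$ between $\mathbf Q_S$ and $\mathbf Q'_S$. On positive definite matrices bounded by $MI$, the Hessian of $-\log\det$ is at least $M^{-2}$ in the Frobenius norm. Hence

$$H\ge\frac1{2M^2}\|\mathbf Q'_S-\mathbf Q_S\|_F^2.$$

The block $\mathbf Q'_{k\ell}-\mathbf Q_{k\ell}$ has the same Frobenius norm as $\mathbf Q_{k\ell}U_\ell-U_k\mathbf Q_{k\ell}$. The off-diagonal entries of the latter contribute

$$|s_k\tilde Q_{k\ell}-s_\ell Q_{k\ell}|^2+|s_\ell\tilde Q_{k\ell}-s_kQ_{k\ell}|^2\ge2s_ks_\ell|\Delta_{k\ell}|^2,$$

where we used $s_k^2+s_\ell^2\ge2s_ks_\ell$. With (II.1) and (III.3), this gives $X\le\beta\mathcal I$, where $\beta:=M^2/\omega_n$.

Now insert (III.2) and use $\beta\sqrt{XY}\le(X+\beta^2Y)/2$. We obtain $X\le\pi^2\beta M\kappa\,\mathcal E(f)+\beta^2Y$. Since $f_k\le s_k\le\pi f_k/2$, (III.1) follows. ■

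It remains to identify the spectral measure. Below, $G\times\mathbb Z$ is the Cartesian product graph.

*Lemma 7:* Let $(Q,\mu)$ be a model, with $d\mu=F\,d\lambda+d\nu$. If $G$ is recurrent, then $F=\psi Q^{-1}$ almost everywhere. If $G\times\mathbb Z$ is recurrent and $\psi>0$, then $\nu=0$.

*Proof:* By Lemma 3, $\Xi:=F-\psi Q^{-1}$ satisfies $0\le\Xi\le F$ and $Q\Xi=0$. Let $f$ be supported in a finite set $S$, with $f_o=1$. For vectors $y$ supported in $S$,

$$|y_o|^2\le(Q_S^{-1})_{oo}\;y^*Qy,\qquad(Q_S^{-1})_{oo}\le F_{oo}/\psi.\tag{III.5}$$

Combine this with (II.2) for $b_{k\ell}=\operatorname{Re}(Q_{k\ell}\Xi_{\ell k})$, whose rows sum to zero. We get

$$\frac{\psi\,\Xi_{oo}}{F_{oo}}\le\sum_{k,\ell}f_kf_\ell Q_{k\ell}\Xi_{\ell k}\le\frac M2\sum_{(k,\ell)\in E}(f_k-f_\ell)^2|\Xi_{\ell k}|.$$

The right side has integral at most $M\kappa\,\mathcal E(f)$, which recurrence makes arbitrarily small. Thus $\Xi_{oo}=0$ almost everywhere for every $o$, and so $\Xi=0$.

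For the second claim, let $\xi$ be a Gaussian process with spectral measure $\nu$. Since $Q\,d\nu=0$, we have $\sum_jQ_j\xi(t-j)=0$. Take a finitely supported $f$ on $V\times\mathbb Z$ with $f(o,0)=1$. Put $y_k(t):=f(k,t)\xi_k(t)$ and $\hat y:=\sum_ty(t)e^{-it\theta}$. By (III.5) and the Cauchy–Schwarz inequality,

$$\xi_o(0)^2=\Big|\int\hat y_o\,d\lambda\Big|^2\le\frac{\kappa}{\min\psi}\int\hat y^*Q\hat y\,d\lambda=\frac\kappa{\min\psi}\sum_{t,j}y(t)^{\mathsf T}Q_jy(t-j).$$

Take expectations, and apply (II.2) on $V\times\mathbb Z$ to the array $[Q_j]_{k\ell}\,\mathbb E\{\xi_k(t)\xi_\ell(t-j)\}$. Its rows sum to zero, and its entries are bounded by $M\kappa$. Hence

$$\nu_{oo}(\mathbb T)\le\frac{M\kappa^2}{2\min\psi}\sum_{t\in\mathbb Z}\sum_{|j|\le n}\sum_{(k,\ell)\in E}\big(f(k,t)-f(\ell,t-j)\big)^2.$$

Join $(k,t)$ to $(\ell,t-j)$ by at most one spatial step followed by $|j|$ time steps. Each edge of $G\times\mathbb Z$ lies on a bounded number of these paths. The last sum is therefore at most a constant times the energy of $f$ on $G\times\mathbb Z$, which can be made arbitrarily small. ■

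*Theorem 8:* Let $G$ have subexponential growth, and let $\psi\ge0$ be as in Section II.

(i) Data $R$ are matched by a model if and only if $R\in\mathcal R$. If $R\in\mathcal R_\kappa$, there is a matching model with bounds $(M_\kappa,\kappa)$.

(ii) Suppose also that $G$ is recurrent, and let $R\in\mathcal R$. Then all matching models have the same pseudo-polynomial $\hat Q$, and their spectral measures have the form

$$d\mu=\hat\Phi\,d\lambda+d\nu,\qquad\hat\Phi=\psi\hat Q^{-1},\qquad\hat Q\,d\nu=0,\tag{III.6}$$

with $\nu$ singular. In particular, $\hat\Phi$ is unique, and so are the lags of $\nu$ on $E$ up to order $n$.

(iii) Let $G$ be recurrent and $R\in\mathcal R_\kappa$. For finite $S$, let $Q^S$ be the pseudo-polynomial given by (ii) for the restriction of $R$ to $S$. Then, for $K\subset S$,

$$\sum_{k,\ell\in K}\|\hat Q_{k\ell}-Q^S_{k\ell}\|^2\le\frac{\pi^2M_\kappa^3\kappa}{\omega_n}\operatorname{cap}(K,S).\tag{III.7}$$

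Along every sequence of finite sets increasing to $V$, we have $Q^S\to\hat Q$ coefficientwise and $\psi(Q^S)^{-1}\to\hat\Phi$ entrywise in measure. For $\psi>0$, these approximants are the optimizers of Theorem 2.

(iv) If $G\times\mathbb Z$ is recurrent and $\psi>0$, then every $R\in\mathcal R$ is matched by exactly one model, and $d\mu=\psi\hat Q^{-1}d\lambda$.

*Proof:* (i) Necessity is Proposition 4. For sufficiency we may scale so that $R\in\mathcal R_\kappa$. Take finite sets $S_i\uparrow V$ and put $\psi_i:=(i\psi+1)/(i+1)$. Theorem 2 provides matching models on $S_i$ with numerator $\psi_i$. By Lemma 5 they have bounds $(M_\kappa,\kappa)$.

Along a diagonal subsequence, every coefficient of $Q$ converges and every entry of $\mu$ converges weak-star. Positivity, sparsity, the bounds and the matching conditions all pass to the limit. So does (I.3), since each of its entries is a finite sum of products of a uniformly convergent function and a weak-star convergent measure.

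(ii) Apply Proposition 6 to two matching models, with $f=1$ on a finite set $K$. The second term on the right of (III.1) vanishes, and the first can be made arbitrarily small. Thus the two pseudo-polynomials agree on $K\times K$ for every $K$. Lemma 7 now gives (III.6).

(iii) Extend a matching model on $S$ to $V$ by setting $Q_{kk}=1$ and $d\mu_{kk}=\psi\,d\lambda$ for $k\notin S$, with all other new entries zero. By Lemma 5, the extension has bounds $(M_\kappa,\kappa)$. Its data agree with $R$ on the edges within $S$. Compare it with the model from (i), taking for $f$ the minimizer that defines $\operatorname{cap}(K,S)$. Then (III.1) gives (III.7), whose right side tends to zero as $S\uparrow V$.

For the densities, return to the proof of Proposition 6 with this pair of models. Here $Y=0$ and $\mathbf Q_S=\hat Q_S\oplus Q^S$. By (III.2) and (III.3), $\int\psi H\,d\lambda\to0$. By (III.4), the extreme eigenvalues $\rho_{\min}$ and $\rho_{\max}$ tend to $1$ in measure.

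Since $U_k$ is a quarter turn for $k\in K$, the block of $(\mathbf Q'_S)^{-1}=U_S^{\mathsf T}\mathbf Q_S^{-1}U_S$ on $K\times\{1\}$ is $((Q^S)^{-1})_K$. Therefore

$$\rho_{\max}^{-1}\,(\hat Q_S^{-1})_K\le\big((Q^S)^{-1}\big)_K\le\rho_{\min}^{-1}\,(\hat Q_S^{-1})_K,$$

and convergence in measure follows from (II.3). For $\psi>0$, the solution in Theorem 2 is a matching model on $S$, so its pseudo-polynomial is $Q^S$.

(iv) Restricting test functions to one time layer shows that $G$ is recurrent. Now combine (i), (ii) and Lemma 7. ■

A finite graph has subexponential growth, and its product with $\mathbb Z$ is recurrent. Thus Theorem 2 is the finite case of (iii) and (iv).

## IV. Local identification and its limits

We now ask whether the coefficients at a node can be estimated from the covariances near that node. The question is relevant even for finite graphs, where it concerns the solution in Theorem 2.

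### *Networks of quadratic growth*

*Corollary 9:* Suppose that $v(r)\le\gamma r^2$ for all $r\ge1$. Then $G$ is recurrent. Let $R,\tilde R\in\mathcal R_\kappa$ have the solutions $Q,\tilde Q$ of Theorem 8. If $r\ge2$ is an integer and $\|R_{k\ell}-\tilde R_{k\ell}\|\le\epsilon$ on all edges within $B(o,r)$, then

$$\sum_\ell\|Q_{o\ell}-\tilde Q_{o\ell}\|^2\le C\Big(\frac1{\log r}+r^2\epsilon^2\Big),\tag{IV.1}$$

where $C$ depends only on $n$, $\gamma$ and $\kappa$.

*Proof:* Put $f_k:=\max\{0,\,1-\log^+\operatorname{dist}(o,k)/\log r\}$. This function equals $1$ on $B(o,1)$ and vanishes off $B(o,r)$. Moreover,

$$\mathcal E(f)\le\frac{v(1)}{(\log r)^2}\sum_{1\le\operatorname{dist}(o,k)<r}\operatorname{dist}(o,k)^{-2}.$$

Each dyadic shell contributes at most $4\gamma$ to the sum, so $\mathcal E(f)=O(1/\log r)$. Taking the maximum of such functions over $o\in K$ proves recurrence. Finally, $M_\kappa$ is bounded in terms of $n$, $\gamma$ and $\kappa$, and (III.1) gives (IV.1). ■

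In particular, the constant in (IV.1) does not depend on the number of nodes, on $\psi$, or on how close the poles are to the unit circle.

### *Finite networks in three dimensions*

Our counterexamples live on two copies of a set $\Lambda$. For matrices $X^\pm$ indexed by $\Lambda$, write

$$[X^+,X^-]:=\frac12\begin{bmatrix}X^++X^-&X^+-X^-\\X^+-X^-&X^++X^-\end{bmatrix}.$$

This matrix is orthogonally similar to $X^+\oplus X^-$, and inversion acts on $X^+$ and $X^-$ separately. We denote the two copies of a node $o$ by $o_+$ and $o_-$, and the coordinate vector at $o$ by $\mathbf e_o$. For $X>0$ and $g=(X^{-1})_{oo}$, we use

$$\mathbf e_o\mathbf e_o^{\mathsf T}\le gX,\qquad\big((X+p\,\mathbf e_o\mathbf e_o^{\mathsf T})^{-1}\big)_{oo}=\frac g{1+pg}\quad(pg>-1).\tag{IV.2}$$

Let $J$ be the diagonal matrix that equals $-1$ on the second copy and $1$ elsewhere. If $(Q,\mu)$ is a model, then so is $(JQJ,J\mu J)$.

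*Proposition 10:* There are $c>0$ and $\kappa\ge1$, depending only on $n$, with the following property. For every $r$ and $\psi$ there exist a finite subgraph of $\mathbb Z^3$, an edge $(o_+,o_-)$, and data $R,\tilde R\in\mathcal R_\kappa$ such that

- $R$ and $\tilde R$ differ only on one edge, at distance at least $r$ from $o_+$, and
- their solutions satisfy $\|Q_{o_+o_-}-\tilde Q_{o_+o_-}\|\ge c$.

*Proof:* Let $L$ be the graph Laplacian of $\Lambda=\{0,\dots,N-1\}^3$. Its normalized eigenvectors are products of cosines, indexed by $\xi\in\Lambda$. Their squared entries are at most $8/N^3$, and the eigenvalues are at least $4|\xi|^2/N^2$.

Put $Z:=(L+I/(28N^3))^{-1}$. The constant eigenvector contributes $28$ to each entry of $Z$. The others contribute at most $\frac2N\sum_{\xi\ne0}|\xi|^{-2}\le14$ in modulus. Thus all entries of $Z$ lie in $[14,42]$.

Let $o=(0,0,0)$ and $o'=(0,N-1,N-1)$. Place a mirror image of $\Lambda$ across the face $k_1=0$, and join the two cubes only at $o$ and $o'$. Define

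$$X:=Z^{-1}+\mathbf e_{o'}\mathbf e_{o'}^{\mathsf T},\qquad g:=Z_{oo},\qquad g':=(X^{-1})_{oo},\qquad p:=\frac12\Big(\frac1{g'}-\frac1g\Big).$$

Then $g-g'=Z_{oo'}^2/(1+Z_{o'o'})\ge4$ and $g'\ge1/\|X\|\ge1/14$. Hence $1/882\le p\le7$. The constant matrix

$$Q:=\big[\,Z^{-1}+p\,\mathbf e_o\mathbf e_o^{\mathsf T},\ X-p\,\mathbf e_o\mathbf e_o^{\mathsf T}\,\big]$$

is sparse and has norm at most $21$. Since $pg'\le1/2$, (IV.2) shows that both of its constituents are at least $Z^{-1}/2$. So $(Q,\psi Q^{-1}d\lambda)$ is a model with bounds $(21,84)$.

We have $1/g+p=1/g'-p$, and (IV.2) then gives $(Q^{-1})_{o_+o_-}=0$. Conjugation by $J$ therefore changes the data only on the edge at $o'$, but it changes $Q_{o_+o_-}$ from $p$ to $-p$. By the proof of Proposition 4, multiplying both sets of data by $21/\omega_n$ places them in a class $\mathcal R_\kappa$ independent of $N$. Now take $N$ large. ■

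### *The lattices*

*Theorem 11:* Let $G=\mathbb Z^D$ with nearest-neighbor edges, and fix $n\ge1$ and $\psi$. Every $R\in\mathcal R$ is matched by a model. Moreover:

(i) If $D=1$ and $\psi>0$, the model is unique and has no singular part.

(ii) If $D=2$, then $\hat Q$ and $\hat\Phi$ are unique, but for some $R\in\mathcal R$ every matching model has a nonzero singular part.

(iii) If $D\ge3$, some $R\in\mathcal R$ is matched by two models with different $Q$. Each has a spectral measure of the form $\psi Q^{-1}d\lambda$ plus one spectral line.

*Proof:* Existence, part (i) and the uniqueness in (ii) follow from Theorem 8. Put

$$\Gamma:=\int_{\mathbb T^3}\Big(6-2\sum_{i=1}^3\cos\theta_i\Big)^{-1}d\lambda^3<\infty.$$

For the rest of (ii) we use a standard homogeneous example; compare [7], [9]. Let $L$ be the Laplacian of $\mathbb Z^2$, let $\delta_0$ be the unit mass at $\theta=0$, and put

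$$Q:=L+(2-2\cos\theta)I,\qquad d\mu:=\psi Q^{-1}d\lambda+\mathbf 1\mathbf 1^{\mathsf T}\delta_0.$$

Since $\int(Q^{-1})_{kk}\,d\lambda=\Gamma$ and $Q(0)\mathbf 1=0$, this is a model. By Theorem 8(ii), every model with the same data has $\nu_{kk}(\mathbb T)=1$.

For (iii), consider the orthants

$$\{k_1\ge1,\ k_2\ge0,\ k_3\ge0\}\quad\text{and}\quad\{k_1\le0,\ k_2\le0,\ k_3\le0\}$$

in $\mathbb Z^3\subset\mathbb Z^D$. They are two copies of $\Lambda=\{0,1,\dots\}^3$, and the only edge between them joins their corners $o_+$ and $o_-$. At all remaining nodes we put $Q_{kk}=1$ and $d\mu_{kk}=\psi\,d\lambda$, with zero cross terms.

Let $L$ now be the Laplacian of $\Lambda$. By the reflections $k_i\mapsto-1-k_i$, each entry of $(L+\epsilon I)^{-1}$ is a sum of eight entries of the resolvent on $\mathbb Z^3$. It is therefore at most $8\Gamma$ in modulus, for every $\epsilon>0$. By monotonicity of the quadratic forms, $z:=\lim_{\epsilon\downarrow0}(L+\epsilon I)^{-1}\mathbf e_o$ exists entrywise. It is bounded, and $Lz=\mathbf e_o$.

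Put $Q^0:=L+(2-2\cos\theta)I$ and $g(\theta):=((Q^0)^{-1})_{oo}\in(0,8\Gamma]$ for $\theta\ne0$. Let $p(\theta)=\sum_{j=0}^np_j\cos j\theta$ be real with $|p|\le1/(16\Gamma)$, and define

$$Q:=\big[\,Q^0+p\,\mathbf e_o\mathbf e_o^{\mathsf T},\ Q^0-p\,\mathbf e_o\mathbf e_o^{\mathsf T}\,\big].$$

This pseudo-polynomial is sparse and bounded. For $\theta\ne0$, (IV.2) shows that both constituents are at least $Q^0/2$. Hence the diagonal of $Q^{-1}$ is at most $16\Gamma$. Also by (IV.2),

$$(Q^{-1})_{o_+o_-}=-\frac{pg^2}{1-p^2g^2}.$$

Consider the map

$$(p_0,\dots,p_n)\longmapsto\Big(\int\cos(j\theta)\,\frac{\psi\,pg^2}{1-p^2g^2}\,d\lambda\Big)_{j=0}^n.$$

It is smooth near the origin and vanishes there. Its Jacobian at the origin is the Gram matrix of the cosines in $L^2(\psi g^2d\lambda)$, which is positive definite. By the inverse function theorem, some small $p\not\equiv0$ is mapped to $(\tau,\dots,\tau)$ with $\tau>0$. Fix this $p$.

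The bounded vector $w:=(1+p(0)z_o)\mathbf 1-p(0)z$ satisfies $w_o=1$ and $Lw=-p(0)\mathbf e_o$. Therefore $u:=(w,w)$ satisfies $Q(0)u=0$ and $u_{o_+}=u_{o_-}=1$. It follows that $Q$ and

$$d\mu:=\psi Q^{-1}d\lambda+\tau\,uu^{\mathsf T}\delta_0$$

form a model. For $|j|\le n$, its lag on the edge $(o_+,o_-)$ is $-\tau+\tau=0$. The lags on all other edges leaving the second orthant vanish by construction.

Thus $(JQJ,J\mu J)$ matches the same data, and these lie in $\mathcal R$ by Proposition 4. But $(JQJ)_{o_+o_-}=-p$, whereas $Q_{o_+o_-}=p$. ■

This does not conflict with the uniqueness in [9]. For two models with the same data on $\mathbb Z^D$, apply (III.1) to a function that equals $1$ on $B(0,r)$ and decreases linearly to $0$ at distance $2r$. This gives

$$\sum_{k,\ell\in B(0,r)}\|Q_{k\ell}-\tilde Q_{k\ell}\|^2=O(r^{D-2}).$$

The mean square difference per node therefore tends to zero, and two spatially periodic solutions must coincide.

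## V. Conclusions

The existence and uniqueness theorem of [1] extends to inhomogeneous data in $\mathcal R$ on every recurrent graph of subexponential growth, provided that a singular part is admitted. The bounded autoregressive part and the spectral density are unique, and they are limits of finite solutions. Among the lattices $\mathbb Z^D$, this uniqueness holds exactly for $D\le2$.

The growth condition enters only through the a priori bound in Lemma 5. We have not shown that recurrence is necessary for uniqueness on a general graph, nor that the singular part is unique beyond its lags on the edges. We also do not know whether the logarithmic rate in (IV.1) is optimal.
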